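\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\SM}{\operatorname{SM}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fhat}{\boldsymbol{\hat f}}

\title{A Short Proof That Certifiable Boolean Reasoning Is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Stochastic Boolean Circuit is a neural network whose weights describe a random Boolean circuit. Li, Kratsios, Ghoukasian, and Zvigelsky introduced this model and proved that it can compute any $f:\{0,1\}^B\to\{0,1\}$ with probability as close to $1$ as desired. Their proof reshapes a formula for $f$ into a complete binary tree and then analyzes each random component of the model separately. \emph{How much of this work does universality require?}

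We derive their theorem from one explicit circuit and one softmax inequality. The circuit matches the input against patterns on overlapping windows. It is layered from the outset, and its wiring does not depend on the truth table. For an $S$-junta it has fewer than $5\cdot2^S$ neurons, against order $S2^S$ in the original construction. If $S\le C\log_2B$, this gives the announced depth and size bounds for every $C>0$, and the announced width $\mathcal O(B)$ for $C\le1$. For $C>1$ we show that the width claim is false, and we determine the correct exponent.
\end{abstract}

\section{Introduction}

One way to make the reasoning of a neural network inspectable is to let its weights choose the parts of a Boolean circuit. Softmax weights have been used to choose gates~\cite{Petersen}, wires~\cite{Belcak}, or both~\cite{Mommen}. The \emph{Stochastic Boolean Circuit} (SBC) of Li, Kratsios, Ghoukasian, and Zvigelsky~\cite{LKGZ} draws its literals, wires, and gates at random from such weights. Their main theorem states that the SBC is universal~\cite[Theorem~8]{LKGZ}, and its quantitative form bounds the size of the network for functions of few variables~\cite[Theorem~9]{LKGZ}.

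Two features of the model stand between these results and the textbook fact that every Boolean function has a circuit. First, a neuron must read two neurons of the layer immediately before it. Second, the law of its second input is a nested softmax, coupled to the law of the first.

In~\cite{LKGZ}, the first feature is handled by writing $f$ in disjunctive normal form, converting this to a binary tree, and padding the short branches with projection gates and dummy leaves. The second is handled by expanding the nested softmax and computing its limit; literals and gates receive their own propositions. We know of no other published proof. This suggests the following question.

\begin{center}
\fbox{\parbox{0.9\linewidth}{Can universality, together with its rates, be read off from a single circuit that already has the shape of the model?}}
\end{center}

\noindent Specifically, we ask for a proof with three properties.
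\begin{enumerate}
\item[(i)] \textbf{One Circuit:} The layers are written down directly, with no padding and no exceptional cases.
\item[(ii)] \textbf{One Estimate:} The same inequality controls every random choice.
\item[(iii)] \textbf{No Loss:} The network is no deeper, wider, or larger than the one built in~\cite{LKGZ}.
\end{enumerate}

\subsection{Contribution}

We give a self-contained proof satisfying (i)--(iii). We keep the outline of~\cite{LKGZ}: construct a circuit from minterms, point the weights at it, and take a union bound. The simplification lies in two observations.

The first is that the two halves of a conjunction may \emph{overlap}, as in
\[
x_1\wedge\neg x_2\wedge x_3=(x_1\wedge\neg x_2)\wedge(\neg x_2\wedge x_3).
\]
Both halves can therefore have the same length and lie in the same layer, so no value ever has to be carried forward. We borrow this device from string matching and range searching~\cite{KMR,BFC}, and apply it to the classical decoder circuit~\cite[Chapter~2]{Savage}. The second is that a softmax concentrates as soon as one score leads the others by a fixed margin. Applied to the inner softmaxes, this fact supplies the margin needed for the outer one.

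The shorter proof also gives a smaller network. For a function of $S$ variables the two constructions compare as follows, with the layer of literals included in both.
\begin{center}
\begin{tabular}{lcc}
\toprule
 & \cite[Appendix~C.1]{LKGZ} & This paper\\
\midrule
Depth & $S+\lceil\log_2S\rceil+1$ & $S+\lceil\log_2S\rceil+1$\\
Lifted bits & $\Theta(S2^S)$ & $2S$\\
Largest layer of neurons & $\Theta(S2^S)$ & $2^S$\\
Neurons & $\Theta(S2^S)$ & less than $5\cdot2^S$\\
\bottomrule
\end{tabular}
\end{center}
We prove every assertion of Theorems~8 and~9 of~\cite{LKGZ} except one, which we disprove: the width bound $\mathcal O(B)$ for $(C\log_2B)$-juntas with $C>1$ (Proposition~\ref{prop:width}).

\subsection{Organization of Paper}

Section~\ref{s:prelim} fixes notation, and Section~\ref{s:model} recalls the model. Section~\ref{s:main} states the universality theorem and its quantitative form. The proofs are in Appendix~\ref{s:proofs}, and Appendix~\ref{s:related} discusses the origins of the ingredients.

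\section{Preliminaries}\label{s:prelim}

\subsection{Setting and Notation}

We write $\log$ for the logarithm to base $2$, $e_k$ for a standard basis vector, and $\odot$ for the entrywise product. The softmax of $z\in\R^m$ is the probability vector with entries $\SM(z)_j=e^{z_j}/\sum_{k}e^{z_k}$. A \emph{literal} is one of the $2B$ functions $x_1,\dots,x_B,\neg x_1,\dots,\neg x_B$ on $\{0,1\}^B$. A \emph{gate} is one of the $16$ maps $\{0,1\}^2\to\{0,1\}$. An \emph{$S$-junta} is a Boolean function that depends on at most $S$ variables. We always take $1\le S\le B$, since a larger $S$ can be replaced by $B$.

\subsection{Boolean Circuits}

A \emph{circuit} of depth $\Delta$ on $B$ bits has layers $1,\dots,\Delta$ of \emph{neurons}, of sizes $B_1,\dots,B_\Delta$ with $B_\Delta=1$. Each neuron of layer $1$ computes a literal. Each later neuron applies a gate to an ordered pair of \emph{parents} in the preceding layer. The circuit computes the function found at its last neuron. We call the circuit \emph{proper} if the two parents are always distinct. The number of lifted bits, the number of neurons, and the width are
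\[
B^{\uparrow}=B_1,\qquad N=B_1+\dots+B_\Delta,\qquad \Upsilon=\max\{B,B_1,\dots,B_\Delta\}.
\]
As in the definition of~\cite[Section~2.2]{LKGZ}, a gate has one output bit, and the number of neurons reading it is not restricted. Remark~\ref{rem:tree} covers the stricter convention in which each output is read only once.\footnote{In~\cite{LKGZ}, width is defined as the size of a largest antichain and is measured in the proofs by the largest layer. The former lies between $\Upsilon$ and $B+N$, so our asymptotic width bounds hold for either notion.}

\section{The Stochastic Boolean Circuit Model}\label{s:model}

\subsection{Model Components}

\begin{definition}[{The SBC; \cite[Definition~2]{LKGZ}}]\label{def:sbc}
An SBC is specified by layer sizes, a temperature parameter $\eta\ge0$, and weights. It draws a circuit as follows.
\begin{enumerate}
\item[(a)] \textbf{Literals.} A neuron of layer $1$ has a weight $W\in\R^{2B}$ and draws its literal from $\SM(W)$.
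\item[(b)] \textbf{Gates.} A neuron of layer $l\ge2$ has a weight $W_\Sigma\in\R^{16}$ and draws its gate from $\SM(W_\Sigma)$.
\item[(c)] \textbf{Edges.} The same neuron has weights $W_1,W_2\in\R^{B_{l-1}}$. With $p=\SM(\eta W_1)$ and $q=\SM(\eta W_2)$, it draws its first parent from $p$ and its second parent from $\SM\bigl(\eta\,(1-p)\odot q\bigr)$.
\end{enumerate}
The random function computed by this circuit is denoted by $\fhat$.
\end{definition}

This is the recursion~\cite[(11)]{LKGZ}, read one neuron at a time. There, a parent is selected by multiplying the preceding layer by a one-hot row. The gate with truth table $Z$ is written as $y\mapsto\sum_{a\in\{0,1\}^2}Z_a\,\varsigma(y-a)$, where $\varsigma(0)=1$ and $\varsigma$ vanishes outside the ball of radius $1/2$. At a Boolean point $y$ this sum is $Z_y$, so the two descriptions give the same $\fhat$. In particular, every outcome is a circuit, though not necessarily a proper one; this is the certificate of~\cite[Theorem~7]{LKGZ}. We will not need any independence between the draws.

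\subsection{Controlling All Components at Once}

The next statement is all that we need to know about the model.

\begin{proposition}[Every Proper Circuit Can Be Sampled]\label{prop:sample}
Let $\mathcal C$ be a proper circuit on $B$ bits with $N\ge2$ neurons, and let $0<\delta\le1$. Put
\[
M=\max\{2B,16,N\},\qquad \eta=2\ln(3NM/\delta).
\]
Some SBC with temperature $\eta$, the layer sizes of $\mathcal C$, and at most $3N$ non-zero weight entries draws $\mathcal C$ with probability at least $1-\delta$.
\end{proposition}

\section{Main Results}\label{s:main}

We begin with the main theorem of Li, Kratsios, Ghoukasian, and Zvigelsky.

\begin{theorem}[{Universal Boolean Reasoning; \cite[Theorem~8]{LKGZ}}]\label{thm:universal}
For every $B\ge1$, every $f:\{0,1\}^B\to\{0,1\}$, and every $0<\delta\le1$, some SBC satisfies
\begin{equation}\label{eq:universal}
\mathbb P\bigl(\fhat(x)=f(x)\text{ for all }x\in\{0,1\}^B\bigr)\ge1-\delta.
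\end{equation}
\end{theorem}

\subsection{Efficient Reasoning}

Theorem~\ref{thm:universal} is the case $S=B$ of the following result.

\begin{theorem}[Efficient Boolean Reasoning for Juntas]\label{thm:junta}
Let $f:\{0,1\}^B\to\{0,1\}$ be an $S$-junta and let $0<\delta\le1$. Then \eqref{eq:universal} holds for an SBC with
\[
\Delta=S+\lceil\log S\rceil+1,\qquad B^{\uparrow}=2S,\qquad N<5\cdot2^S,\qquad \Upsilon=\max\{B,2^S\},
\]
and with fewer than $15\cdot2^S$ non-zero weight entries. In particular, if $S\le C\log B$ for a fixed $C>0$, then
\[
\Delta\in\mathcal O(\log B+\log\log B),\qquad B^{\uparrow}\le N<5B^C,\qquad \Upsilon\le B^{\max\{1,C\}}.
\]
\end{theorem}

Theorem~9 of~\cite{LKGZ} states the same order of depth, the weaker bounds $N,B^{\uparrow}\in\mathcal O(B^C\log B)$, and $\Upsilon\in\mathcal O(B)$. For $C\le1$, Theorem~\ref{thm:junta} gives all of these, with only $\mathcal O(B)$ non-zero weights. This includes the endpoint $C=1$, where the tree of~\cite{LKGZ} has width of order $B\log B$. For $C>1$, linear width is incompatible with logarithmic depth.

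\begin{proposition}[The Width Exponent Is Optimal]\label{prop:width}
Fix $C>1$ and $0<\delta<1$. For every sufficiently large $B$ there is a $\lfloor C\log B\rfloor$-junta $f$ such that every SBC satisfying \eqref{eq:universal} has more than $B^C/(6C\log B)$ neurons outside its first layer. Hence $\Delta\in\mathcal O(\log B)$ forces $\Upsilon\in\Omega(B^C/\log^2B)$.
\end{proposition}

\section{Conclusion}

The universality of the SBC follows from a circuit on overlapping windows and a margin bound for the softmax. Once the relevant variables are fixed, the target function enters only through the gates of one layer. The argument gives an explicit temperature and saves a factor of order $S$ in the number of neurons.

\subsection*{Future work}

Our results concern the existence of weights. We do not know whether gradient-based training finds networks of this size.

\appendix

\section{Proofs}\label{s:proofs}

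Sections~\ref{s:sampling} and~\ref{s:construction} contain the whole proof of Theorems~\ref{thm:universal} and~\ref{thm:junta}, and use no outside result. Section~\ref{s:lower} is independent of them and serves only to correct the width claim.

\subsection{Sampling a Circuit}\label{s:sampling}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Let $\varepsilon=Me^{-\eta/2}=\delta/(3N)\le1/6$. If a vector $z$ has at most $M$ entries and $z_j-z_k\ge1/2$ for all $k\ne j$, then
\begin{equation}\label{eq:margin}
\sum_{k\ne j}\SM(\eta z)_k\le\sum_{k\ne j}e^{\eta(z_k-z_j)}\le\varepsilon.
\end{equation}

Where $\mathcal C$ uses the $k$th literal or the $k$th gate, take the weight $\eta e_k$. Where it uses the parents $(i,j)$, take $W_1=e_i$ and $W_2=e_j$. By \eqref{eq:margin}, each literal, gate, and first parent is drawn wrongly with probability at most $\varepsilon$.

The second parent has law $\SM(\eta z)$ with $z=(1-p)\odot q$, where $p=\SM(\eta e_i)$ and $q=\SM(\eta e_j)$. Since $i\ne j$, \eqref{eq:margin} gives $p_j\le\varepsilon$, $q_j\ge1-\varepsilon$, and $q_k\le\varepsilon$ for $k\ne j$. Thus
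\[
z_j-z_k\ge(1-\varepsilon)^2-\varepsilon\ge1-3\varepsilon\ge\tfrac12\qquad(k\ne j),
\]
and by \eqref{eq:margin} this draw is also wrong with probability at most $\varepsilon$.

There are at most $3N$ draws, and one non-zero weight entry for each. All of them agree with $\mathcal C$ with probability at least $1-3N\varepsilon=1-\delta$.
\end{proof}

\subsection{Window Construction}\label{s:construction}

\begin{lemma}[Window Representation of Boolean Functions]\label{lem:window}
Every $S$-junta is computed by a proper circuit of depth $S+\lceil\log S\rceil+1$ with $B^{\uparrow}=2S$, $\max_lB_l=2^S$, and $N<5\cdot2^S$.
\end{lemma}

\begin{proof}
Number the variables so that $f$ is a function of $x_1,\dots,x_S$. A \emph{window} is an interval $I\subseteq\{1,\dots,S\}$. For a pattern $a\in\{0,1\}^I$, the \emph{test} $[x_I=a]$ equals $1$ if $x_i=a_i$ for all $i\in I$, and $0$ otherwise.

\medskip\noindent\textbf{Step 1: Recognize the input.}
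For $k=0,\dots,\lceil\log S\rceil$, let layer $k+1$ consist of all tests on windows of length $\min\{2^k,S\}$. Layer $1$ then consists of $2S$ literals. From one layer to the next the length increases and at most doubles. So each window $I$ is the union of its first and last subwindows $J\ne K$ of the preceding length, and
\[
[x_I=a]=[x_J=a_J]\wedge[x_K=a_K]
\]
is an AND of two distinct neurons of the preceding layer. The last of these layers consists of the $2^S$ tests $t_a=[(x_1,\dots,x_S)=a]$.

\medskip\noindent\textbf{Step 2: Read the truth table.}
We have $f=\bigvee_a\bigl(f(a)\wedge t_a\bigr)$. Split the $t_a$ into pairs, and apply to each pair $(t_a,t_b)$ the gate
\[
(u,v)\mapsto(f(a)\wedge u)\vee(f(b)\wedge v).
\]
This gives a layer of $2^{S-1}$ neurons whose OR is $f$. Another $S-1$ layers, each taking ORs of disjoint pairs, reduce it to one neuron computing $f$.

\medskip\noindent\textbf{Step 3: Count.}
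The windows of length $S-d$ carry $(d+1)2^{S-d}\le2^S$ tests, with equality at $d=0$. Since $\sum_{d\ge0}(d+1)2^{-d}=4$, Step~1 uses fewer than $4\cdot2^S$ neurons. Step~2 adds $2^S-1$ neurons in $S$ layers.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:universal} and~\ref{thm:junta}]
Apply Proposition~\ref{prop:sample} to the circuit of Lemma~\ref{lem:window}. Whenever this circuit is drawn, $\fhat=f$ on all of $\{0,1\}^B$. If $S\le C\log B$, then $2^S\le B^C$, which gives the remaining bounds of Theorem~\ref{thm:junta}. Taking $S=B$ gives Theorem~\ref{thm:universal}.
\end{proof}

\begin{remark}[Trees]\label{rem:tree}
Suppose that each neuron may be read only once. Working backwards from the output, give every neuron its own copies of its two parents. The result is a complete binary tree that computes $f$ at the same depth, with $B^{\uparrow}=2^{\Delta-1}<2S2^S$ and $N=2B^{\uparrow}-1$. Proposition~\ref{prop:sample} applies to it unchanged. This recovers the depth and size of the tree in~\cite[Appendix~C.1]{LKGZ}.
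\end{remark}

\subsection{The Width Lower Bound}\label{s:lower}

\begin{proof}[Proof of Proposition~\ref{prop:width}]
We use Shannon's counting argument~\cite{Shannon}. Put $S=\lfloor C\log B\rfloor$ and $n=\lfloor2^S/(3C\log B)\rfloor$. For large $B$ we have $S\le B$, $n\ge1$, and $16(2B+n)^2\le144B^{2C}<B^{3C}$.

A circuit with at most $n$ gates can be written as a list of exactly $n$ instructions, the last of which gives the output; unused instructions copy the result. Each instruction applies one of $16$ gates to two arguments, chosen among the literals and the earlier instructions. The number of functions computed in this way is at most
\[
\bigl(16(2B+n)^2\bigr)^n<B^{3Cn}\le2^{2^S}.
\]
Hence some function $f$ of $x_1,\dots,x_S$ needs at least $n+1>B^C/(6C\log B)$ gates. Since $\delta<1$, an SBC satisfying \eqref{eq:universal} has an outcome that computes $f$, so it has at least this many neurons outside its first layer. The number of those neurons is at most $\Delta\Upsilon$.
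\end{proof}

\section{Additional Related Work}\label{s:related}

\paragraph{Circuit synthesis.}
Computing all minterms at once, by combining the minterms of two halves of the variables, is the standard decoder construction~\cite[Chapter~2]{Savage}. Covering an interval by two overlapping blocks of equal length appears in the doubling method of Karp, Miller, and Rosenberg~\cite{KMR} and in the sparse table for range minima~\cite{BFC}. Lemma~\ref{lem:window} combines these ideas to meet the layering constraint of the SBC. Without that constraint, more delicate constructions give depth $S+1$ (McColl and Paterson~\cite{MP}) or size $\mathcal O(2^S/S)$ (Lupanov; see~\cite[Chapter~1]{Jukna}). We use neither, and claim no new bound for unrestricted circuits.

\paragraph{Compiling circuits into networks.}
The plan of fixing a circuit and replacing its parts by network components is credited in~\cite{LKGZ} to the surgery technique of~\cite{KZH}. Ghoukasian and Kratsios~\cite{GK} have since used such a compilation to turn circuits learned from partial truth tables into ReLU networks. Their results concern learning with a different architecture.

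\end{document}
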